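\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ov}{\overline}

\begin{document}

\title{Square-Root Latency Up to the Stability Boundary in Wireless Powered
Mobile Edge Computing Networks with CPU Headroom}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In wireless powered mobile edge computing (WPMEC), access points (APs) both charge wireless devices (WDs) and execute their tasks. For a network with $N$ WDs and stability margin $\zeta$, the guarantee stated by He \emph{et al.} pays for an excess energy $\varepsilon$ with an average backlog of order $1/(\varepsilon\zeta)$ per WD. In this paper, we reduce this backlog to its square root. We assume bounded i.i.d.\ channels and arrivals, together with CPU headroom: some minimum-energy operating point keeps every processor a fixed fraction below its top speed. The minimum-energy function need not be smooth, and the Lagrange multipliers need not be unique. Given a backlog target $W=\Omega(1/\sqrt\zeta)$, our online algorithm has normalized excess energy $\mathcal O(1/(\zeta W^2))$ and average backlog at most $W+\mathcal O(1)$ per WD, with batteries of capacity $\mathcal O(W^2\ln 2N+\zeta^{-1}\ln\zeta^{-1})$. The constants do not depend on the numbers of WDs and APs. If the processors also have headroom over the peak arrivals and the batteries start full, then in each slot all $N$ backlogs are at most $W$, except with exponentially small probability. We prove worst-case lower bounds that match the order of the backlog and, when $N^2\varepsilon\zeta$ is small, the order of the battery capacity. Without headroom, a backlog of order $1/\varepsilon$ can be necessary, but $\mathcal O(1/\sqrt\varepsilon)$ remains attainable for almost every stabilizable arrival-rate vector, with instance-dependent constants.
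\end{abstract}

\section{Introduction}
Wireless devices (WDs) in the Internet of Things are expected to process a steady stream of data with little stored energy. Wireless powered mobile edge computing (WPMEC) supports them in two ways. Access points (APs) recharge the WDs through wireless power transfer (WPT), and they execute tasks that the WDs offload. Both services use the same airtime, and both become cheaper when the scheduler can wait for a good channel. Saving energy therefore costs latency and storage.

He \emph{et al.} \cite{he} studied this problem for $N$ WDs and $M$ APs. Their main result \cite[Theorem~2]{he} states that the excess energy is at most $(C_1+C_2)/V$ and that the total time-average backlog is at most
\begin{equation}\label{eq:old}
\frac{C_1+C_2+V\big(P^{T,\max}\Delta t+\sum_i\eta\phi_i\lambda_i\big)}{\zeta}.
\end{equation}
Here $V$ is a control parameter, $\zeta$ is the stability margin, $C_1$ is the usual drift constant, of order $N$, and $C_2$ is the error of their per-slot solver. Even without $C_2$, an excess energy $\varepsilon$ calls for $V=\Omega(N/\varepsilon)$, and \eqref{eq:old} is then of order at least $1/(\varepsilon\zeta)$ per WD. The statement also needs a condition on the batteries. Once $V\ge\sum_iB_i^{\max}\mu_ih_i^{D,\max}$, the WPT rule of \cite{he} never transmits and the queues diverge.

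In this paper, we show that most of this backlog can be replaced by stored energy. A processor below its top speed can absorb fluctuations of its queue through small frequency changes. The first-order energy cost of these changes averages out in the battery, and only a second-order cost remains. This holds even where the minimum-energy function has a corner. Our contributions, all for bounded i.i.d.\ channels and arrivals, are the following.
\begin{itemize}
\item Under CPU headroom (Assumption~\ref{as:head}), we obtain normalized excess energy $\varepsilon$ with backlog $\mathcal O(1/\sqrt{\varepsilon\zeta})$ per WD and batteries of capacity $\mathcal O((\varepsilon^{-1}\ln2N+\ln\zeta^{-1})/\zeta)$ (Theorem~\ref{th:main}). No data are dropped. The algorithm uses lower bounds on the margin and the headroom, but no distributions. Its per-slot problem is solved exactly by one assignment, so there is no term like $C_2$.
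\item If the batteries start full, every WD whose processor has headroom over its own mean load obtains a tail bound on its backlog in \emph{every slot}. With headroom over the peak loads, the backlog target holds for all WDs at once, except with exponentially small probability.
\item We show that, in the worst case, no policy improves the order of the backlog in $\varepsilon$ and $\zeta$. At that backlog, and for small $N^2\varepsilon\zeta$, no policy improves the order of the battery capacity, including both logarithms (Theorem~\ref{th:lower}).
\item We show that the headroom assumption cannot simply be removed. Without it, a variant still attains backlog $\mathcal O(1/\sqrt\varepsilon)$ for almost every stabilizable arrival-rate vector, with instance-dependent constants (Theorem~\ref{th:sat}).
\end{itemize}
These results are scaling laws. The constants in the proofs are large, and we have not tried to optimize them.

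Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} describes the model. Section~\ref{sec:alg} develops and analyzes the algorithm. Section~\ref{sec:limits} establishes its limits, and Section~\ref{sec:concl} concludes.

\section{Related Work}\label{sec:related}
Online scheduling for edge computing and wireless powered networks has mostly relied on the drift-plus-penalty method \cite{neelybook}, with its $\mathcal O(1/V)$--$\mathcal O(V)$ trade-off. Examples are \cite{mao,movahed}, as well as \cite{he}, whose model we adopt. For energy harvesting networks, Huang and Neely \cite{hn13} obtained a utility gap $\varepsilon$ with buffers and batteries of size $\mathcal O(1/\varepsilon)$.

Better trade-offs are known under regularity conditions. Berry and Gallager \cite{bg} proved an $\Omega(1/\sqrt\varepsilon)$ delay bound for a fading link. Neely \cite{neely07} attained it within a logarithmic factor for downlinks with a twice differentiable minimum-energy function. The place-holder method of \cite{hn11} gives $\mathcal O(\varepsilon^{-1/2}\log^2(1/\varepsilon))$ for a locally smooth dual with a unique maximizer, and drops some packets. Chen \emph{et al.} \cite{chen} reach the same order for strongly convex costs, and \cite{heavyball} reports a square-root trade-off for congestion control with strongly concave utilities. Qu and Varma \cite{qu} obtain $\Theta(1/\sqrt\varepsilon)$ for a single queue with controlled arrivals and a known smooth concave reward. For a single harvesting node with a smooth utility and battery size $B$, \cite{sk} obtains a gap of order $(\log B)^2/B^2$. When the dual is locally polyhedral with a unique maximizer, polylogarithmic backlog is possible \cite{hn11,hn13,olac}, and we do not improve on that special case.

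In contrast, Theorem~\ref{th:main} places no condition on the dual function. It is uniform in the margin and the network size, and it enforces energy causality. We borrow several tools. The marginal energy of computing, the moving-average estimator and the use of an assignment problem come from \cite{he}. Place-holder data appear in \cite{hn11}, and a learned price with a queue-dependent correction appears in \cite{olac,chen}. A drift that is reciprocal to the distance from the ends of a window is used in \cite{qu}. Exponential weights are standard in \cite{neely07,ahk}, and our tail estimate follows Hajek \cite{hajek}.

\section{System Model and Problem Formulation}\label{sec:model}
This section recalls the model of \cite{he} and states our assumptions. We write $[x]^+=\max\{x,0\}$, $[x]_a^b$ for the projection of $x$ onto $[a,b]$, and $\Delta X=X(t+1)-X(t)$ for the increment of a process $X$.

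\subsection{Network Model}
There are $N$ WDs, indexed by $i$, and $M$ APs, indexed by $j$. Slots have length $\Delta t$. The downlink gains $h^D_{ij}(t)$ and the uplink gains $h^U_{ij}(t)$ are observed at the start of slot $t$. At the end of the slot, WD $i$ receives $A_i(t)$ units of data, with mean $\lambda_i>0$. The vector of all gains and arrivals is bounded and i.i.d.\ over slots, and its distribution is otherwise arbitrary. Policies are causal, and $\cF_t$ denotes the history before slot $t$.

\subsection{Wireless Power Transfer and Energy Harvesting Model}
The variable $a^T_j\in\{0,1\}$ indicates whether AP $j$ performs WPT, and $\sum_ja^T_j\le1$. The WPT power is $P^T_j\in[0,P_j^{T,\max}]$ and its duration is $\tau^T_j\ge0$. With conversion efficiency $\mu_i$, WD $i$ harvests
\[
E^H_i=\mu_i\sum_ja^T_jP^T_j\tau^T_jh^D_{ij}.
\]

\subsection{Computation Scheduling Model}
\subsubsection{Local Computing}
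By choosing its CPU frequency, WD $i$ processes $D^L_i\in[0,\ell_i^{\max}]$ units of data at an energy cost $E^L_i=\cE_i(D^L_i)$, where $\cE_i(\ell)=k_i\ell^3$. In the notation of \cite{he}, $\ell_i^{\max}=f_i^{\max}\Delta t/\phi_i$ and $k_i=\kappa_i\phi_i^3/\Delta t^2$, where $\phi_i$ is the number of cycles per unit of data.

\subsubsection{Computation Offloading}
The variable $a^O_{ij}\in\{0,1\}$ associates WD $i$ with AP $j$, and $\sum_ja^O_{ij}\le1$. With power $P^O_i\in[0,P_i^{O,\max}]$ and duration $\tau^O_i\in[0,\Delta t]$, the WD spends $E^O_i=P^O_i\tau^O_i$ and offloads
\[
D^O_i=\sum_ja^O_{ij}\tau^O_ir_{ij}(P^O_i),\qquad
r_{ij}(P)=\frac{B_{\rm w}}{v_i}\log_2\Big(1+\frac{Ph^U_{ij}}{\sigma_j^2}\Big).
\]
Here $B_{\rm w}$ is the bandwidth, $v_i$ the overhead and $\sigma_j^2$ the noise power. Each AP must satisfy $a^T_j\tau^T_j+\sum_ia^O_{ij}\tau^O_i\le\Delta t$. We call the WPT and offloading variables the \emph{radio action}.

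The queues start empty, and the queues and batteries evolve as
\begin{align*}
Q_i(t+1)&=[Q_i(t)-D^L_i(t)-D^O_i(t)]^++A_i(t),\\
B_i(t+1)&=\min\{B_i(t)-E^L_i(t)-E^O_i(t)+E^H_i(t),\,B_i^{\max}\}.
\end{align*}
Energy causality requires $E^L_i(t)+E^O_i(t)\le B_i(t)$. The battery deficit is $B^-_i=B_i^{\max}-B_i$.

\subsection{Problem Formulation}
With $\eta>0$ denoting the energy per cycle of an edge server, the APs consume
\[
E(t)=\sum_ja^T_jP^T_j\tau^T_j+\sum_i\eta\phi_iD^O_i
\]
in slot $t$. For a process $X$, let $\ov X=\limsup_{T\to\infty}\frac1T\sum_{t<T}\E X(t)$. We want both $\ov E$ and the backlogs $\ov Q_i$ to be small. By Little's law, the latter measure the mean latencies.

We choose the units of data and energy so that
\begin{equation}\label{eq:units}
A_i,\quad D^L_i+D^O_i,\quad E^L_i+E^O_i,\quad E^H_i,\quad \cE_i'(\ell_i^{\max})\quad\text{are all at most }1.
\end{equation}
Then $E(t)\le E^{\max}:=\Delta t\max_jP_j^{T,\max}+M\eta\max_i\phi_i$. This bound does not grow with $N$, and we normalize the excess energy by it.

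Consider the randomized rules that map the current channel gains to a radio action. Let $\mathcal R$ be the closure of the set of mean values $(e,\bm d,\bm e^O,\bm e^H)$ of $(E,\bm D^O,\bm E^O,\bm E^H)$ under these rules. It is compact and convex. The \emph{minimum-energy function} is
\begin{equation}\label{eq:static}
\Phi(\bm\lambda)=\min\big\{e:\ (e,\bm d,\bm e^O,\bm e^H)\in\mathcal R,\ \ \ell_i\in[0,\ell_i^{\max}],\ \ \ell_i+d_i=\lambda_i,\ \ \cE_i(\ell_i)+e^O_i\le e^H_i\ \ \forall i\big\},
\end{equation}
with value $\infty$ if the constraints are infeasible. Our benchmark is $E^*=\Phi(\bm\lambda)$.

A WD can be \emph{thinned}: slowing its processor and shortening its transmissions multiplies $(\ell_i,d_i,e^O_i)$ by any factor in $[0,1]$ and does not increase $e$. Hence the rate constraints in \eqref{eq:static} may be replaced by $\ell_i+d_i\ge\lambda_i$, and the convex function $\Phi$ is nondecreasing.

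\begin{assumption}[Margin]\label{as:margin}
$\Phi(\bm\lambda+\zeta\bm 1)<\infty$ for some $\zeta\in(0,1]$.
\end{assumption}
\begin{assumption}[CPU headroom]\label{as:head}
For some $\delta\in(0,1)$, problem \eqref{eq:static} has an optimal solution whose local rates satisfy $\ell^*_i\le(1-\delta)\ell_i^{\max}$ for all $i$.
\end{assumption}

By Lemma~\ref{lem:static}(a) below, Assumption~\ref{as:margin} follows from the margin condition of \cite{he}. Assumption~\ref{as:head} is additional. It holds if each WD either has $\lambda_i\le(1-\delta)\ell_i^{\max}$ or cannot harvest more than $\cE_i((1-\delta)\ell_i^{\max})$ per slot on average. In the simulations of \cite{he}, $\ell_i^{\max}=5$~kb and $A_i(t)\le2$~kb, so even the peak arrivals leave headroom $\delta=0.6$.

Let $h^{U,\max}$ bound the uplink gains. Since $\ln(1+x)\le x$, an offloaded unit of data costs WD $i$ at least $o_i=v_i\min_j\sigma_j^2\,(\ln2)/(B_{\rm w}h^{U,\max})$. Define
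\[
\gamma=\frac\delta4\min_i\ell_i^{\max},\qquad
\chi=\min_i\min\Big\{1,\frac{k_i\lambda_i^2}{8},\frac{o_i}{2}\Big\}.
\]
The constants of Theorem~\ref{th:main} depend only on these two numbers.

\begin{lemma}\label{lem:static}
(a) Suppose that a causal sequence of actions, not necessarily obeying energy causality, satisfies $\ov{A_i-D^L_i-D^O_i}\le0$ and $\ov{E^L_i+E^O_i-E^H_i}\le0$ for all $i$. Then $\liminf_T\frac1T\sum_{t<T}\E E(t)\ge E^*$. This applies to every policy with $\sum_i\ov Q_i<\infty$, whatever the battery capacities.

(b) Under Assumption~\ref{as:margin}, problem \eqref{eq:static} has a feasible point with $\cE_i(\ell_i)+e^O_i\le e^H_i-\chi\zeta$ for all $i$.
\end{lemma}
\begin{IEEEproof}
(a) The current gains are independent of the past. Hence the mean radio vector of each slot lies in $\mathcal R$, and so do its time averages. By Jensen's inequality for $\cE_i$, every limit point of the time averages is feasible in \eqref{eq:static} with $\ell_i+d_i\ge\lambda_i$. This proves the first claim.

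A queue grows by at most one unit per slot, so $\sum_{t\le T}\E Q_i(t)\ge(\E Q_i(T))^2/2$. Thus $\ov Q_i<\infty$ implies $\E Q_i(T)=o(T)$, which gives the first condition. Energy causality gives the second.

(b) Take a feasible point for $\bm\lambda+\zeta\bm1$ and put $u=\lambda_i+\zeta$. Either $\ell_i\ge u/2$ or $d_i\ge u/2$, so WD $i$ consumes at least $\chi u$. Thinning it by $\lambda_i/u$ saves at least a fraction $\zeta/u$ of this consumption.
\end{IEEEproof}

\section{An Online Algorithm with a Backlog Target}\label{sec:alg}
In this section, we construct a scheduler that plans its actions on virtual queues. A WD carries out the plan whenever its battery permits. We first analyze the planned system and then show that the physical system rarely departs from it. Assumptions~\ref{as:margin} and~\ref{as:head} hold throughout the section.

\subsection{Online Scheduling with Exponential Weights}
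Let the backlog target $W$ be an integer, and set
\begin{equation}\label{eq:param}
K=\frac{2^{14}}{\gamma},\qquad W\ge\frac{K^2}{\sqrt{\chi\zeta}},\qquad \alpha=\frac1{W^2},\qquad V=\frac{N\zeta W^2}{E^{\max}}.
\end{equation}
For each WD, the scheduler keeps a virtual backlog $Z_i$, a virtual energy deficit $Y_i$, and an estimate $\theta_i\in[0,1]$ of the marginal energy of processing data. The backlog is steered into the window $[0,W]$ by the correction
\[
p(z)=\Big[\frac{K^2}{W-z}-\frac{K^2}{z}\Big]_{-K}^{K}\quad(0<z<W),\qquad p(0)=-K,\qquad p(z)=K\quad(z\ge W).
\]
This function is Lipschitz. It equals $-K$ on $[0,1]$ and $K$ on $[W-3,\infty)$. The \emph{price} $\pi_i$ of data, in units of WD energy, and the \emph{weight} $w_i$ of that energy are
\begin{equation}\label{eq:weights}
\pi_i=\theta_i\mathbf 1\{Z_i\le W\}+p(Z_i),\qquad
y_i=Y_i+K[Z_i-W]^+,\qquad
w_i=\frac{e^{\alpha y_i}-1}{\alpha}.
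\end{equation}
Data waiting in the window represent energy that will be spent later. We account for this energy through
\[
G_i=\theta_i\min\{Z_i,W\}+\int_{W/2}^{\min\{Z_i,W\}}p(z)\,dz\ \in[0,KW].
\]

Let $\ell_i(t)$, $d_i(t)$ and $\widehat E(t)$ be the planned values of $D^L_i$, $D^O_i$ and $E$, and let $n_i(t)\in[-1,1]$ be the planned value of $E^L_i+E^O_i-E^H_i$. When the price is negative, one unit of place-holder data is inserted, so we put $\iota_i=\mathbf 1\{\pi_i<0\}$. The updates, with right-hand sides evaluated in slot $t$, are
\begin{align}
Z_i(t+1)&=Z_i+A_i+\alpha+\iota_i-\ell_i-d_i,\label{eq:Z}\\
\theta_i(t+1)&=\theta_i+64K\alpha\min\{1,\alpha w_i\}\big([\pi_i]_0^1-\theta_i\big),\label{eq:theta}\\
Y_i(t+1)&=[Y_i+n_i+\Delta G_i]^+.\label{eq:Y}
\end{align}
The extra input $\alpha$ in \eqref{eq:Z} reserves service for data delayed by an empty battery.

\subsection{Optimality Condition for Local Computing}
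The processor runs at the speed whose marginal energy equals the price, as far as its range allows:
\begin{equation}\label{eq:local}
\ell_i=\min\Big\{\ell_i^{\max},\sqrt{[\pi_i]^+/(3k_i)}\Big\}.
\end{equation}
Let $\theta_i^*=\cE_i'(\ell_i^*)\in[0,1]$ and $\psi(x)=\min\{x^2,|x|\}$. The next lemma is the only place where Assumption~\ref{as:head} is used.

\begin{lemma}\label{lem:local}
For every $\ell\in[0,\ell_i^{\max}]$, we have $\cE_i(\ell_i)-\pi_i(\ell_i-\iota_i)\le\cE_i(\ell)-\pi_i\ell$. For $\ell=\ell_i^*$, the right-hand side can be decreased by $\gamma\psi(\pi_i-\theta_i^*)$.
\end{lemma}
\begin{IEEEproof}
Extend $\cE_i$ by zero to negative arguments. Then $\ell_i-\iota_i$ minimizes $\cE_i(\ell)-\pi_i\ell$ over $[-1,\ell_i^{\max}]$, and $\cE_i(\ell_i-\iota_i)=\cE_i(\ell_i)$. This gives the first claim.

On this interval, $\cE_i'$ is Lipschitz with constant $6k_i\ell_i^{\max}\le2/\ell_i^{\max}$, by \eqref{eq:units}. Put $x=\pi_i-\theta_i^*$ and $u=2\gamma[x]_{-1}^1$. By Assumption~\ref{as:head}, $\ell_i^*+u$ lies in the interval. Moving from $\ell_i^*$ to $\ell_i^*+u$ changes the objective by at most
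\[
-xu+u^2/\ell_i^{\max}\le-2\gamma\psi(x)+\gamma\psi(x),
\]
because $4\gamma\le\ell_i^{\max}$.
\end{IEEEproof}

\subsection{Algorithm Design}
With $U_i=w_i\pi_i$, the planned radio action solves
\begin{equation}\label{eq:radio}
\min\ \ VE+\sum_iw_i(E^O_i-E^H_i)-\sum_iU_iD^O_i
\end{equation}
over all radio actions. We treat WPT as one more device, with index $0$, and define
\[
\omega_{0j}=\Delta t\min\Big\{0,\Big(V-\sum_iw_i\mu_ih^D_{ij}\Big)P_j^{T,\max}\Big\},\qquad
\omega_{ij}=\Delta t\min_{0\le P\le P_i^{O,\max}}\big\{w_iP-(U_i-V\eta\phi_i)r_{ij}(P)\big\}.
\]
If $U_i\le V\eta\phi_i$ or $h^U_{ij}=0$, we take the minimizer $P=0$. Otherwise, it is the projection of $(U_i-V\eta\phi_i)B_{\rm w}/(w_iv_i\ln2)-\sigma_j^2/h^U_{ij}$ onto $[0,P_i^{O,\max}]$, read as $P_i^{O,\max}$ when $w_i=0$.

\begin{lemma}\label{lem:match}
For any $w_i\ge0$ and $U_i\in\mathbb R$, problem \eqref{eq:radio} is solved by a minimum-cost matching between $\{0,\dots,N\}$ and the APs, with costs $\omega_{ij}$. Each matched pair uses the whole slot at its minimizing power.
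\end{lemma}
\begin{IEEEproof}
In any radio action, each index in $\{0,\dots,N\}$ is attached to at most one AP, and unattached indices contribute a nonnegative amount. An index $i$ that uses AP $j$ for time $\tau$ contributes at least $\omega_{ij}\tau/\Delta t$. All costs are nonpositive, and the times at an AP sum to at most $\Delta t$. Hence AP $j$ contributes at least the smallest $\omega_{ij}$ among its attached indices. These minimizing indices form a matching. Conversely, every matching yields a radio action of the same cost.
\end{IEEEproof}

Algorithm~\ref{alg} collects the steps. With the Hungarian method \cite{kuhn}, it takes $\mathcal O((N+M)^3)$ operations per slot. It satisfies energy causality by construction, and $E(t)\le\widehat E(t)$.

\begin{algorithm}[t]
\caption{Online scheduling with backlog target $W$}\label{alg}
Set $Z_i(0)=0$, $\theta_i(0)=0$ and $Y_i(0)=B_i^-(0)$\;
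\For{$t=0,1,\dots$}{
Compute $\pi_i$ and $w_i$ from \eqref{eq:weights}\;
Plan local computing by \eqref{eq:local} and the radio action by Lemma~\ref{lem:match}\;
Perform the planned WPT\;
Each WD executes its plan if its battery holds the required energy, and idles otherwise\;
Apply \eqref{eq:Z}--\eqref{eq:Y} to the planned quantities\;
}
\end{algorithm}

\subsection{Performance Analysis}
We omit the index $i$ when treating a single WD, and write $p$ for $p(Z)$. Let
\[
\Psi=G+K[Z-W]^+=\theta\min\{Z,W\}+\int_{W/2}^Zp(z)\,dz.
\]

\begin{lemma}\label{lem:step}
On every sample path, $\ell+d\le Z$, $\theta\in[0,1]$, $|n+\Delta G|\le4K$, $|\Delta y|\le7K$, and
\begin{equation}\label{eq:Psi}
\Delta\Psi\le\pi\Delta Z+\frac{73}{K}\psi(p)+1025K^3\alpha .
\end{equation}
\end{lemma}
\begin{IEEEproof}
If $0\le Z\le1$, then $\pi<0$ and $\ell=d=0$. If $Z>1$, then $\ell+d\le1<Z$. Thus $Z$ stays nonnegative, and $\Delta Z\in[-1,3]$. The update \eqref{eq:theta} is a convex combination, so $\theta\in[0,1]$.

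Both for $Z\le W$ and for $Z>W$, we have $|[\pi]_0^1-\theta|\le\min\{1,|p|\}$. By the arithmetic--geometric mean inequality and \eqref{eq:param},
\begin{equation}\label{eq:dtheta}
W|\Delta\theta|\le64K\sqrt\alpha\min\{1,|p|\}\le\min\big\{1,\ \psi(p)/K+1024K^3\alpha\big\}.
\end{equation}
Therefore $|\Delta G|\le3K+4$, which gives the bounds on $n+\Delta G$ and $\Delta y$.

Where the projection in $p(z)$ is inactive, put $a=K^2/(W-z)$ and $b=K^2/z$. Then $p'(z)=(a^2+b^2)/K^2$, $\min\{a,b\}\le2K^2/W$, and $\max\{a,b\}=\min\{a,b\}+|p(z)|$. Hence, almost everywhere,
\[
0\le p'(z)\le2p(z)^2/K^2+12K^2\alpha .
\]
Let $\hat p\le K$ be the maximum of $|p(\cdot)|$ between $Z(t)$ and $Z(t+1)$. Then $\hat p\le|p|+3(2\hat p/K+12K^2\alpha)$, so $\hat p\le2|p|+72K^2\alpha$. Since $p^2\le K\psi(p)$ and $4\cdot72^2\alpha\le1$, on this segment we have
\begin{equation}\label{eq:slope}
p'(z)\le16\psi(p)/K+13K^2\alpha .
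\end{equation}
The concavity of $\min\{z,W\}$ and Taylor's formula give $\Delta\Psi\le\pi\Delta Z+W|\Delta\theta|+\frac92\sup p'$. Substituting \eqref{eq:dtheta} and \eqref{eq:slope} proves \eqref{eq:Psi}.
\end{IEEEproof}

Our Lyapunov function is $L=\sum_iL_i$, where
\[
L_i=F(y_i)+\frac\gamma8\Theta_i,\qquad
F(y)=\frac{e^{\alpha y}-1-\alpha y}{\alpha^2},\qquad
\Theta_i=\frac{\max\{1,\alpha w_i\}}{64K\alpha^2}(\theta_i-\theta_i^*)^2 .
\]
Put $H_i=w_i\psi(p(Z_i))$ and $C_0=2^{11}K^3$. By \eqref{eq:param}, $C_0\alpha\le\chi\zeta/8$.

\begin{lemma}\label{lem:drift}
On every sample path, $|\Delta L_i|\le15Ke^{\alpha y_i}/\alpha$. Moreover, for every $s\in[0,1/2]$,
\begin{equation}\label{eq:drift}
\E\{\Delta L+V\widehat E(t)\mid\cF_t\}\le C_0N+V\big((1-s)E^*+sE^{\max}\big)-(s\chi\zeta-C_0\alpha)\sum_iw_i-\frac{\gamma}{128}\sum_iH_i .
\end{equation}
\end{lemma}
\begin{IEEEproof}
\textbf{Step 1: The deficit term.}
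Write $\Delta y=n+\Delta\Psi+I$, where $I\in[0,4K]$ is the amount added by the projection in \eqref{eq:Y}. If $Z>W+1$, then $\Delta G=W\Delta\theta\ge0$, so $I\le1=\psi(p)/K$. If $Z\le W+1$ and $I>0$, then $Y<4K$, so $y\le5K$ and $w\le10K$. In both cases, $wI\le H/K+40K^2$.

Since $F'=w$ and $F''=1+\alpha w$, Lemma~\ref{lem:step} gives $\Delta F\le w\Delta y+49K^2(1+\alpha w)$. Together with \eqref{eq:Psi}, this yields
\begin{equation}\label{eq:F}
\Delta F\le w(n+\pi\Delta Z)+\frac{74}{K}H+1026K^3(1+\alpha w).
\end{equation}

\textbf{Step 2: The estimation term.}
Let $m=\max\{1,\alpha w\}$, $\tilde\theta=\theta-\theta^*$ and $x=\pi-\theta^*$. From $|\Delta y|\le7K$ we get $|\Delta w|\le8K(1+\alpha w)$. If $\alpha w\le1/2$, then $\Delta m=0$. Otherwise, $1+\alpha w\le3\alpha w$. Hence $|\Delta m|\le32K\alpha^2w$ in both cases.

The step size $\beta$ in \eqref{eq:theta} satisfies $m\beta=64K\alpha^2w$. Since $([\pi]_0^1-\theta^*)^2\le\psi(x)$, convexity gives $\tilde\theta(t+1)^2\le(1-\beta)\tilde\theta^2+\beta\psi(x)$. Therefore
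\[
\Delta\Theta=\frac{m\,\Delta(\tilde\theta^2)+\tilde\theta(t+1)^2\Delta m}{64K\alpha^2}
\le w\big(\psi(x)-\tilde\theta^2\big)+\frac w2\big(\tilde\theta^2+\psi(x)\big)
\le w\big(2\psi(x)-\tilde\theta^2/2\big).
\]
The same identity gives $|\Delta\Theta|\le3w$. Also, $|\Delta F|\le7K(w+|\Delta w|)\le14Kw+56K^2$. These two bounds prove the first claim, since $e^{\alpha y}/\alpha=w+1/\alpha$.

If $Z\le W$, then $p=x-\tilde\theta$. If $Z>W$, then $p=K\le2x$. Thus $|p|\le2\max\{|x|,|\tilde\theta|\}$ and $\psi(p)\le4(\psi(x)+\tilde\theta^2)$. It follows that
\begin{equation}\label{eq:absorb}
\frac\gamma8\big(2\psi(x)-\tilde\theta^2/2\big)\le\frac\gamma2\psi(x)-\frac{\gamma}{64}\psi(p).
\end{equation}
Combining this with \eqref{eq:F} and $74/K\le\gamma/128$, we obtain
\begin{equation}\label{eq:path}
\Delta L_i\le w\Big(n+\pi\Delta Z+\frac\gamma2\psi(x)\Big)-\frac{\gamma}{128}H+1026K^3(1+\alpha w).
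\end{equation}

\textbf{Step 3: Comparison with static solutions.}
The weights and prices are $\cF_t$-measurable. The conditional mean of the minimum in \eqref{eq:radio} is therefore at most the value of the same linear form at any point of $\mathcal R$. Take a feasible point of \eqref{eq:static}, with local rates $\ell_i^\circ$. Lemma~\ref{lem:local} and the rate constraints give
\begin{equation}\label{eq:compare}
\E\Big\{V\widehat E+\sum_iw_i(n_i+\pi_i\Delta Z_i)\,\Big|\,\cF_t\Big\}
\le Ve+\sum_iw_i\big(\cE_i(\ell_i^\circ)+e^O_i-e^H_i+\alpha\pi_i\big).
\end{equation}
For the optimal point of Assumption~\ref{as:head}, we may further subtract $\gamma\sum_iw_i\psi(\pi_i-\theta_i^*)$. Take this inequality with weight $1-s\ge1/2$, and take \eqref{eq:compare} for the point of Lemma~\ref{lem:static}(b) with weight $s$. Substitute the result into the sum of \eqref{eq:path} over $i$. The terms in $\psi(\pi_i-\theta_i^*)$ have a nonpositive total, and $\pi_i\le2K$. This proves \eqref{eq:drift}.
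\end{IEEEproof}

We next return to the physical system. Let $B=\min_iB_i^{\max}$.

\begin{lemma}\label{lem:outage}
Let $S(t)\ge\max_iY_i(t)$ be $\cF_t$-measurable, with $S(0)$ deterministic. Suppose that $|\Delta S|\le g$, and that $\E\{\Delta S\mid\cF_t\}\le-g_0$ whenever $S(t)\ge S_0$, where $0<g_0\le1\le g$ and $S_0\ge0$. Put $\nu=g_0/(2g^2)$ and $\rho=\nu g_0/16$, and assume that
\begin{equation}\label{eq:Bcond}
B\ge4(S_0+g+KW),\qquad e^{\nu B/8}\ge9/(\rho\alpha)^2 .
\end{equation}
Then there is a process $R(t)\ge0$ with $Q_i(t)\le Z_i(t)+R(t)$ for all $i$ and $t$, and $\ov R\le1$. If $S(0)\le S_0$, then $\Pr\{R(t)>0\}\le e^{-\nu B/8}$ for every $t$.
\end{lemma}
\begin{IEEEproof}
Whether or not WD $i$ idles, $B_i^-(t+1)\le[B_i^-(t)+n_i(t)]^+$. The process $Y_i+KW-G_i$ is nonnegative, starts at or above $B_i^-(0)$, and has increments at least $n_i$. By induction, it dominates $B_i^-$. A WD is therefore forced to idle only if $Y_i>B-1-KW\ge B/2$.

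Let $O(t)=\mathbf 1\{S(t)\ge B/2\}$, $R(0)=0$ and $R(t+1)=[R(t)-\alpha]^++O(t)$. The service offered to $Q_i$ is at least $\ell_i+d_i-O$. On the other hand, $Z_i+R$ has increments at least $A_i-\ell_i-d_i+O$, and $Z_i(t+1)\ge A_i(t)$ by Lemma~\ref{lem:step}. Induction gives $Q_i\le Z_i+R$. Since $1/\alpha$ is an integer, $R$ is always a multiple of $\alpha$.

Put $\xi=e^{\nu(S-B/2)}$ and $b=e^{-\nu B/4}$. For $S\ge S_0$, use $e^u\le1+u+u^2$ on $[-1,1]$. For $S<S_0$, use the first condition in \eqref{eq:Bcond}. In both cases,
\[
\E\{\xi(t+1)\mid\cF_t\}\le(1-8\rho)\xi+b .
\]
Let $\Gamma=e^{\rho R}(1+\xi)-1$. As $e^\rho\le1+2\rho$, and $O=1$ only when $\xi\ge1$,
\[
\E\{\Gamma(t+1)+1\mid\cF_t\}\le e^{\rho[R-\alpha]^+}\big(1+(1-4\rho)\xi+2b\big).
\]
If $R=0$, the right-hand side equals $1+(1-4\rho)\Gamma+2b$. If $R\ge\alpha$, it is at most $e^{-\rho\alpha}(1+2b)(\Gamma+1)\le(1-\rho\alpha/4)(\Gamma+1)$, because $b\le\rho\alpha/8$. Thus $\E\Gamma(t+1)\le(1-\rho\alpha/4)\E\Gamma(t)+2b$, and
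\[
\rho\,\E R(t)\le\E\Gamma(t)\le(1-\rho\alpha/4)^t\Gamma(0)+8b/(\rho\alpha).
\]
By \eqref{eq:Bcond}, this gives $\ov R\le1$. If $S(0)\le S_0$, then $\Gamma(0)\le b$, and Markov's inequality gives $\Pr\{R(t)\ge\alpha\}\le9b/(\rho\alpha)^2\le e^{-\nu B/8}$.
\end{IEEEproof}

We can now state the main result.

\begin{theorem}\label{th:main}
Under Assumptions~\ref{as:margin} and~\ref{as:head}, there are constants $C,c>0$, depending only on $\gamma$ and $\chi$, with the following property. Let $W\ge C/\sqrt\zeta$ be an integer, and suppose that
\begin{equation}\label{eq:battery}
B=\min_iB_i^{\max}\ge C\Big(W^2\ln2N+\frac1\zeta\ln\frac1\zeta\Big).
\end{equation}
Then Algorithm~\ref{alg} has the following guarantees.
\begin{enumerate}
\item[(a)] For any initial battery levels,
\[
\ov E\le E^*+\frac{C\,E^{\max}}{\zeta W^2},\qquad\quad \ov{\frac1N\sum_i[Q_i-W]^+}\le C .
\]
\item[(b)] If the batteries start full, then every WD with $\lambda_i\le(1-\delta)\ell_i^{\max}$ satisfies
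\[
\Pr\{Q_i(t)>W+u\}\le e^{-16\gamma u}+e^{-c\zeta B}\qquad\text{for all }t\text{ and all }u\ge0 .
\]
\item[(c)] If the batteries start full and $A_i(t)\le(1-\delta)\ell_i^{\max}$ almost surely for all $i$, then
\[
\Pr\{\max_iQ_i(t)>W\}\le e^{-c\zeta B}\qquad\text{for all }t.
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
\textbf{Step 1: Energy.}
Apply \eqref{eq:drift} with $s=C_0\alpha/(\chi\zeta)\le1/8$, for which $VsE^{\max}=C_0N/\chi$. Summing over $t<T$ gives
\begin{equation}\label{eq:sum}
\frac{\E L(T)}{T}+\frac1T\sum_{t<T}\E\Big\{V\big(\widehat E(t)-E^*\big)+\frac{\gamma}{128}\sum_iH_i(t)\Big\}\le\frac{2C_0N}{\chi}+\frac{L(0)}{T}.
\end{equation}
Since $E(t)\le\widehat E(t)$, we obtain $\ov E-E^*\le2C_0N/(\chi V)=2C_0E^{\max}/(\chi\zeta W^2)$.

\textbf{Step 2: Virtual backlog.}
By \eqref{eq:sum}, $\E L(T)=\mathcal O(T)$. As $L_i\ge y_i^2/2$, both $\E Y_i(T)$ and $\E Z_i(T)$ are $o(T)$. The updates give
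\[
\sum_{t<T}(A_i-\ell_i-d_i)\le Z_i(T),\qquad\sum_{t<T}n_i\le Y_i(T)+KW .
\]
Lemma~\ref{lem:static}(a) thus applies to the planned actions, and \eqref{eq:sum} yields $\ov{\sum_iH_i}\le256C_0N/(\gamma\chi)$. If $Z_i>W$, then $H_i=Kw_i\ge y_i\ge Z_i-W$. Hence
\begin{equation}\label{eq:over}
\ov{\textstyle\sum_i[Z_i-W]^+}\le256C_0N/(\gamma\chi).
\end{equation}

\textbf{Step 3: Batteries.}
Define
\[
\Sigma=\sum_ie^{\alpha y_i}=N+\alpha\sum_iw_i,\qquad S=\frac1\alpha\ln\big(2(N+\alpha^2L)\big).
\]
Since $u\le e^u/2$ and $\alpha^2\Theta_i\le e^{\alpha y_i}$, we have $\Sigma/2\le N+\alpha^2L\le2\Sigma$. Thus $\Sigma\le e^{\alpha S}\le4\Sigma$, and $S\ge\max_iY_i$. Lemma~\ref{lem:drift} gives $|\alpha^2\Delta L|\le30K\alpha(N+\alpha^2L)$, so $|\Delta S|\le60K$.

With $s=1/2$, inequality \eqref{eq:drift} gives
\[
\alpha\,\E\{\Delta L\mid\cF_t\}\le\alpha C_0N+N\zeta-\frac{\chi\zeta}{4}(\Sigma-N)\le2N\zeta-\frac{\chi\zeta}{4}\Sigma .
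\]
Let $S_0=W^2\ln(64N/\chi)$. If $S\ge S_0$, then $\Sigma\ge16N/\chi$, and the right-hand side is at most $-\chi\zeta\Sigma/8$. By concavity of the logarithm,
\[
\E\{\Delta S\mid\cF_t\}\le\frac{\alpha\,\E\{\Delta L\mid\cF_t\}}{N+\alpha^2L}\le-\frac{\chi\zeta}{16}.
\]
We apply Lemma~\ref{lem:outage} with $g=60K$ and $g_0=\chi\zeta/16$. Then $\nu$ and $\rho$ are constant multiples of $\zeta$ and $\zeta^2$. The second condition in \eqref{eq:Bcond} holds once $\zeta B$ exceeds a constant multiple of $1+\ln(\zeta W^2)+\ln(1/\zeta)$. Since $\zeta W^2\ge1$, both conditions follow from \eqref{eq:battery} for large $C$. The lemma and \eqref{eq:over} complete the proof of (a).

\textbf{Step 4: Individual slots.}
With full batteries, $\Sigma(0)=N$ and $S(0)\le S_0$. Hence, in each slot, $Q_i\le Z_i$ holds for all $i$ except with probability at most $e^{-c\zeta B}$.

If $Z_i\ge W-3$, then $\pi_i\ge K$, so $\ell_i=\ell_i^{\max}$ and $\iota_i=0$. Otherwise, $Z_i(t+1)\le W$. Therefore $X=[Z_i-W]^+$ satisfies
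\[
X(t+1)\le[X(t)+\xi(t)]^+,\qquad\xi(t)=A_i(t)+\alpha-\ell_i^{\max}.
\]
In case (c), $\xi(t)\le\alpha-4\gamma\le0$, so $X$ stays at zero. In case (b), $\E\xi\le-2\gamma$, and Hoeffding's lemma gives $\E e^{16\gamma\xi}\le1$. By time reversal, $X(t)$ is stochastically dominated by the supremum of the partial sums of $\xi$. The maximal inequality for nonnegative supermartingales then gives $\Pr\{X(t)>u\}\le e^{-16\gamma u}$.
\end{IEEEproof}

For $\varepsilon\in(0,1]$, choose $W$ to be a large constant multiple of $1/\sqrt{\varepsilon\zeta}$. Theorem~\ref{th:main} then gives $\ov E\le E^*+\varepsilon E^{\max}$ with
\begin{equation}\label{eq:scaling}
\text{average backlog per WD }\ \mathcal O\Big(\frac1{\sqrt{\varepsilon\zeta}}\Big),\qquad
\text{battery capacity }\ \mathcal O\Big(\frac{\ln2N}{\varepsilon\zeta}+\frac1\zeta\ln\frac1\zeta\Big).
\end{equation}
By Lemma~\ref{lem:static}(a), the energy comparison is with every stabilizing policy, however large its batteries and queues.

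\section{Performance Limits and the Role of CPU Headroom}\label{sec:limits}
\subsection{Lower Bounds on Backlog and Battery Capacity}
The lower bounds below hold for all causal policies, including those that know the distributions. We first bound the effort needed to keep a noisy process nonnegative.

\begin{lemma}\label{lem:noise}
Let $X(t)\ge0$ satisfy $X(t+1)\le X(t)+J(t)+\xi(t)+a\varsigma(t)$, where $0<a\le1$, $J(t)\ge0$ and $\E\{\xi(t)\mid X(t)\}=0$. Let $\varsigma(t)$ be a uniform sign independent of $(X(t),J(t),\xi(t))$. If $\ov X<\infty$, then
\[
\liminf_{T\to\infty}\frac1T\sum_{t<T}\E J(t)\ge\frac{a^2}{9(1+\ov X)}.
\]
\end{lemma}
\begin{IEEEproof}
Put $b=1+\ov X$ and $f_t=\E e^{-X(t)/b}\le1$. From $e^{-u}\ge1-u$, we get $f_{t+1}\ge\cosh(a/b)\,(f_t-\E J(t)/b)$. Thus $\E J(t)\ge b\,(f_t-f_{t+1}/\cosh(a/b))$. By Jensen's inequality, the time averages of $f_t$ have lower limit at least $1/e$. It remains to use $1-1/\cosh u\ge u^2/3$ for $0\le u\le1$.
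\end{IEEEproof}

\begin{theorem}\label{th:lower}
Fix common hardware parameters for the WDs, positive bounds on the gains and arrivals, and $\delta\in(0,1)$. There are $\lambda,c,\zeta_0>0$ with the following property. For all $N\ge1$ and $0<\zeta\le\zeta_0$, there is a network with one AP, $N$ WDs and $\lambda_i=\lambda$ that satisfies Assumption~\ref{as:margin} and $A_i(t)\le(1-\delta)\ell^{\max}$. In this network, every policy with battery capacities at most $B$ and $q=\sum_i\ov Q_i<\infty$ satisfies, for each $i$,
\begin{equation}\label{eq:lower}
\ov E-E^*\ge\frac c\zeta\max\Big\{\frac1{(1+\ov Q_i)^2},\ \frac{\ln2N}{\ln2N+B+q}\Big\},\qquad
\ov Q_i\ge\frac c\zeta\,e^{-\zeta B/c}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
\textbf{Step 1: The network.}
Let $A_i(t)=\lambda(1+\varsigma_i(t))$, with independent uniform signs. Put $e_0=k\lambda^3$, $\theta_0=3k\lambda^2$ and $a=\theta_0\lambda$. Choose $\lambda$ so small that $2\lambda$ respects the arrival bound, $2\lambda\le(1-\delta)\ell^{\max}$, and a harvest of $2e_0$ in one slot respects the gain bound. Let $\zeta_0=e_0/16$.

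All uplink gains are zero. The downlink gain is common to all WDs and independent of the arrivals. It is good ($\varphi(t)=1$) or bad ($\varphi(t)=0$) with equal probabilities. If the AP spends a fraction $f(t)$ of $E_0=P^{T,\max}\Delta t$, each WD harvests
\[
E^H=2e_0f\varphi+4\zeta f(1-\varphi).
\]
Full power gives a mean harvest $e_0+2\zeta\ge\cE(\lambda+\zeta)$, so Assumption~\ref{as:margin} holds. The good slots alone supply $e_0$, so $E^*\le E_0/2$.

\textbf{Step 2: Excess energy bounds the waste.}
Let $s_i=\min\{Q_i,D^L_i\}$, and let $I_i\ge0$ be the energy lost to battery overflow. Put $u=(1-f)\varphi$ and $v=f(1-\varphi)$, and define
\[
J_i=E^L_i+E^O_i+I_i-e_0-\theta_0(s_i-\lambda)+2e_0u .
\]
Since $ks^3-e_0-\theta_0(s-\lambda)=k(s-\lambda)^2(s+2\lambda)$, we have
\begin{equation}\label{eq:J}
J_i\ge2k\lambda(s_i-\lambda)^2+2e_0u .
\end{equation}
The process $X_i=B_i^-+\theta_0Q_i$ lies in $[0,B+Q_i]$ and satisfies
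\begin{equation}\label{eq:X}
\Delta X_i=J_i+e_0(1-2\varphi)+a\varsigma_i-4\zeta v .
\end{equation}
Pass to a sequence of horizons along which the expected time averages of $u$ and $v$ converge, and denote limits along it by $\langle\cdot\rangle$. As in Lemma~\ref{lem:static}, $\E X_i(T)=o(T)$. Hence $\langle J_i\rangle=4\zeta\langle v\rangle=:J^\circ$ for every $i$, and $2e_0\langle u\rangle\le J^\circ$ by \eqref{eq:J}. Since $f=\varphi-u+v$,
\begin{equation}\label{eq:gapJ}
\ov E-E^*\ge E_0\big(\langle v\rangle-\langle u\rangle\big)\ge E_0J^\circ\Big(\frac1{4\zeta}-\frac1{2e_0}\Big)\ge\frac{E_0J^\circ}{8\zeta}.
\end{equation}

\textbf{Step 3: One WD.}
We have $\Delta Q_i\le|s_i-\lambda|+\lambda\varsigma_i$. Lemma~\ref{lem:noise}, Jensen's inequality and \eqref{eq:J} give
\[
J^\circ\ge\frac{2k\lambda^5}{81(1+\ov Q_i)^2}.
\]
With \eqref{eq:gapJ}, this proves the first term in \eqref{eq:lower}, which is a form of the bound of \cite{bg}. Applying Lemma~\ref{lem:noise} to \eqref{eq:X} gives $J^\circ\ge a^2/(9(1+B+q))$. This proves the second term when $N<11^{16}$.

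\textbf{Step 4: Many WDs.}
Let $r=\lfloor\log_{11}N\rfloor\ge16$. As in lower bounds for prediction with experts \cite{cbl}, we use the maximum of $N$ random walks. By the Paley--Zygmund inequality and symmetry, a sum of $m$ signs is at least $\sqrt m/2$ with probability at least $3/32>1/11$. A sum of $rm$ signs is thus at least $r\sqrt m/2$ with probability at least $1/N$, and one of $N$ independent sums is this large with probability at least $1/2$. The negative part of the maximum has mean at most $\sqrt{rm}/2$. The maximum therefore has mean at least $r\sqrt m/4-\sqrt{rm}/2\ge r\sqrt m/8$.

Sum \eqref{eq:X} over $rm$ consecutive slots, and discard $J_i$ and the initial value of $X_i$, which are nonnegative. Only the signs now depend on $i$. Taking the maximum over $i$, then expectations, and then the average over the starting slot, we obtain
\[
B+q\ge\frac{ar\sqrt m}{8}-rmJ^\circ .
\]
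With $m=\lceil(16(B+q)/(ar))^2\rceil$, this gives
\[
J^\circ\ge\frac{a}{16\sqrt m}\ge\frac{a^2r}{16\big(ar+16(B+q)\big)},
\]
which proves the second term for the remaining $N$.

\textbf{Step 5: The last bound.}
By \eqref{eq:X}, $X_i(t+1)\ge[X_i(t)+\xi(t)]^+$, where the variables $\xi=e_0(1-2\varphi)+a\varsigma_i-4\zeta\le1$ are i.i.d.\ with negative mean. Hence $X_i(t)$ stochastically dominates the maximum of the first $t$ partial sums of $\xi$.

Let $\rho_0=16\zeta/e_0^2\le1/e_0$. Since $\cosh z\ge e^{z^2/4}$ on $[0,1]$, we have $\E e^{\rho_0\xi}\ge1$. Thus $\E e^{\rho_1\xi}=1$ for some $\rho_1\in(0,\rho_0]$. Optional stopping shows that the partial sums exceed $z\ge0$ at some time with probability at least $e^{-\rho_0(z+1)}$. As $Q_i\ge[X_i-B]^+$, integrating over $z\ge B$ gives $\ov Q_i\ge e^{-\rho_0(B+1)}/\rho_0$.
\end{IEEEproof}

To compare with \eqref{eq:scaling}, suppose that $\ov E\le E^*+\varepsilon E^{\max}$ in this network, where $\varepsilon\le1$. Then every WD has $1+\ov Q_i=\Omega(1/\sqrt{\varepsilon\zeta})$. Suppose also that $q=\mathcal O(N/\sqrt{\varepsilon\zeta})$ and that $N^2\varepsilon\zeta$ is sufficiently small. The second term in \eqref{eq:lower} gives $\zeta B=\Omega(\varepsilon^{-1}\ln2N)$. The last bound gives $\zeta B\ge\frac c2\ln(1/\zeta)-\mathcal O(1/\varepsilon)$. A positive combination of the two yields
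\[
\zeta B=\Omega\big(\varepsilon^{-1}\ln2N+\ln(1/\zeta)\big).
\]
In this range, both orders in \eqref{eq:scaling} are therefore optimal in the worst case.

\subsection{Networks with Saturated Processors}
We finally remove Assumption~\ref{as:head}.

\begin{theorem}\label{th:sat}
(a) There are a network with $N=M=1$ satisfying Assumption~\ref{as:margin}, and a constant $c>0$, such that every policy with $\ov Q_1<\infty$ has $\ov E-E^*\ge c/(1+\ov Q_1)$, whatever the battery capacity.

(b) Fix the hardware and the channel distribution. For Lebesgue-almost every $\bm\lambda$ in the interior of $\{\Phi<\infty\}$, there is an instance-dependent constant $C$ with the following property. For every integer $W\ge C$ and all battery capacities of at least $CW^2$, a variant of Algorithm~\ref{alg} with two instance-dependent tuning constants achieves $\ov E\le E^*+C/W^2$ and $\ov Q_i\le W+C$ for all $i$.
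\end{theorem}
\begin{IEEEproof}
(a) Let $\lambda=\ell^{\max}$ and $A=\lambda(1+\varsigma)$, and take constant gains. Choose $h^D$ so large that half a slot of WPT covers the largest consumption in a slot. Choose $h^U>0$ so small that an offloaded unit costs the WD at least $\cE'(\lambda)$. Offloading in the other half of the slot gives a positive margin. Local computing alone shows that $E^*\le\cE(\lambda)/(\mu h^D)$.

Let $s=\min\{Q_1,D^L+D^O\}$, whose time average is $\lambda$. By convexity, $E^L+E^O\ge\cE(\lambda)+\cE'(\lambda)(s-\lambda)$. WPT alone therefore costs at least $E^*$ on average, and $\ov E-E^*\ge\eta\phi\,\ov{D^O}$. Since $s\le\lambda+D^O$, we have $\ov{|s-\lambda|}=2\,\ov{[s-\lambda]^+}\le2\,\ov{D^O}$. Applying Lemma~\ref{lem:noise} to $Q_1$ completes the proof.

(b) By Alexandrov's theorem \cite{eg}, a convex function has a second-order expansion at almost every interior point of its domain. At such a point, there are $\gamma\in(0,1/4]$ and $\Lambda>\|\nabla\Phi(\bm\lambda)\|_\infty$ with
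\begin{equation}\label{eq:alex}
\Phi(\bm\lambda+\bm u)\le E^*+\nabla\Phi(\bm\lambda)\cdot\bm u+\Lambda\|\bm u\|_2^2\qquad\text{for }\|\bm u\|_\infty\le2\gamma .
\end{equation}
These are the two tuning constants. Put $K=2^{14}/\gamma$, $V=W^2$ and $\theta_i^*=\partial_i\Phi(\bm\lambda)/\Lambda\in[0,1]$. Below, $C$ denotes instance-dependent constants that do not depend on $W$.

Keep $\pi_i$ and \eqref{eq:Z}. Use the constant step size $64K\alpha$ in \eqref{eq:theta}, and omit $\Delta G_i$ from \eqref{eq:Y}. With $X_i=[Z_i-W]^+$, use the weights
\[
w_i=Y_i,\qquad U_i=\Lambda V\pi_i+X_i
\]
in \eqref{eq:radio}. Let $\ell_i$ minimize $Y_i\cE_i(\ell)-U_i\ell$ over $[0,\ell_i^{\max}]$, and let $\iota_i=\mathbf 1\{U_i<0\}$. The proofs of $\ell_i+d_i\le Z_i$ and of \eqref{eq:Psi} are unchanged. So is the proof of Lemma~\ref{lem:outage}, now with $B_i^-\le Y_i$. Define
\[
L=\sum_i\Big[\frac{Y_i^2+X_i^2}{2}+\Lambda V\Big(\Psi_i+\frac\gamma8\cdot\frac{(\theta_i-\theta_i^*)^2}{64K\alpha}\Big)\Big].
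\]
By \eqref{eq:Psi}, \eqref{eq:absorb} and $V\alpha=1$,
\[
\Delta L\le C+\sum_i\Big[Y_in_i+U_i\Delta Z_i+\frac\gamma2\Lambda V\psi(\pi_i-\theta_i^*)\Big].
\]
Compare the plan with an optimal point of \eqref{eq:static} for the rates $\bm\lambda+\bm u$, where $u_i=2\gamma[\pi_i-\theta_i^*]_{-1}^1$. Note that $u_i=2\gamma$ when $X_i>0$. By \eqref{eq:alex},
\begin{align*}
\E\Big\{V\widehat E+\sum_i(Y_in_i+U_i\Delta Z_i)\,\Big|\,\cF_t\Big\}
&\le V\Phi(\bm\lambda+\bm u)+\sum_iU_i(\alpha-u_i)\\
&\le C+VE^*-\sum_i\big[\gamma\Lambda V\psi(\pi_i-\theta_i^*)+(2\gamma-\alpha)X_i\big].
\end{align*}
An interior point has a margin $\zeta>0$. Mixing with the point of Lemma~\ref{lem:static}(b), as before, gives for $s\in[0,1/2]$
\[
\E\{\Delta L+V\widehat E\mid\cF_t\}\le C+V\big((1-s)E^*+sE^{\max}\big)-s\chi\zeta\sum_iY_i-\frac\gamma2\sum_iX_i .
\]
With $s=0$, Steps 1 and 2 in the proof of Theorem~\ref{th:main} give $\ov E\le E^*+C/V$ and $\ov X_i\le C$.

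Finally, let $S=\sqrt{2L+W^4}\ge\max_iY_i$ and $D=W^2+\sum_i(Y_i+X_i)$. Since $0\le\Psi_i\le K(W+X_i)$, we have $D/C\le S\le CD$. Also $|\Delta L|\le CD$, so $|\Delta S|\le C$. With $s=1/2$ and $\Delta S\le\Delta L/S$, we get $\E\{\Delta S\mid\cF_t\}\le-1/C$ whenever $S\ge CW^2$. Lemma~\ref{lem:outage} therefore applies once $B$ is a sufficiently large multiple of $W^2$, and it gives $\ov Q_i\le W+\ov X_i+1$.
\end{IEEEproof}

\section{Conclusion}\label{sec:concl}
This paper considered multi-AP WPMEC networks with bounded i.i.d.\ channels and arrivals. Under CPU headroom, an online algorithm reduces the backlog per WD from order $1/(\varepsilon\zeta)$ to $1/\sqrt{\varepsilon\zeta}$, with batteries that grow only logarithmically in the number of WDs. With headroom over the arrivals and initially full batteries, the guarantee extends to individual WDs and individual slots. Worst-case lower bounds match the backlog and, for small $N^2\varepsilon\zeta$, the battery capacity. With saturated processors, the square-root law can fail, but it still holds in $\varepsilon$ for almost every stabilizable arrival-rate vector. Reducing the constants to practical sizes remains open.

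\end{document}
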